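# Coverage Bounds for Poisson Credible Belts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roe and Woodroofe showed that the shortest uniform-prior credible interval of level $1-\epsilon$ for a non-negative normal mean has frequentist coverage at least $(1-\epsilon)/(1+\epsilon)$. This was later raised to $1-3\epsilon/2$. We obtain coverage bounds for their two Poisson problems. For a count with known background, the coverage is at least $1-\kappa\epsilon$ for every signal, background and level, and the constant $\kappa=1.6909\ldots$ is best possible. A second bound tends to $1-3\epsilon/2$ for large background. When each event carries a discriminating variable, we give an explicit bound valid for all signal and background shapes. In that problem the largest error probability is asymptotic to $\gamma\epsilon\sqrt{2\ln(1/\epsilon)}$ as $\epsilon\to0$, with an explicit $\gamma\approx0.175$.

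## I. Introduction

We study the frequentist coverage of Bayesian belts in two problems. In the first, a Poisson count has mean $b+\theta$, where the background $b$ is known and the signal $\theta\ge0$ is not. In the second, each event also carries a measurement whose distribution differs for signal and background. The second problem includes binned and unbinned searches with known shapes.

Roe and Woodroofe [1] proposed credible belts for both problems, but proved their coverage bound only for the normal approximation. That approximation is poor when few events are expected. We begin with a short account of their bound and its successors.

## II. The Roe–Woodroofe Bound

Let $x$ be normal with unit variance and mean $\theta\ge0$. Let $[\ell,u]$ be the shortest interval of posterior probability $1-\epsilon$ under the uniform prior on $[0,\infty)$. Its coverage is $C=\mathrm{Prob}_\theta[\ell\le\theta\le u]$, and we call $1-C$ the error probability. The theorem of Ref. [1] is

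$$C\ge\frac{1-\epsilon}{1+\epsilon}. \tag{1}$$

For the Poisson count, Ref. [1] gives a numerical evaluation of $C$ at $b=3$, $\epsilon=0.1$. It gives no coverage result for events with a discriminating variable.

## III. The Marchand–Strawderman Bounds

Zhang and Woodroofe [2] extended (1) to an unknown variance. Marchand and Strawderman [3,4] extended it to a wide class of models with a pivot. For symmetric log-concave location families, Marchand, Strawderman, Bosa and Lmoudden [5] located the minimum coverage and proved

$$1-\frac{3\epsilon}{2}\le\inf_\theta C\le1-\frac{3\epsilon}{2}+\frac{\epsilon^2}{1+\epsilon}. \tag{2}$$

Ghashim, Marchand and Strawderman [6] obtained the same lower bound for suitably chosen credible intervals with other log-concave pivots.

The normal problem is therefore settled. These arguments need a continuous pivot, however, and the Poisson problems have none. The coverage of Poisson credible intervals has been studied numerically, for one channel [7] and for several [8]. Uniform-prior upper limits for a single count are known to be conservative, while lower limits can undercover. We know of no earlier uniform coverage bound for the shortest two-sided interval in either Poisson problem.

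## IV. Bayesian Credible Intervals

Write $p_\lambda(n)=e^{-\lambda}\lambda^n/n!$ and $P_\lambda(n)=\sum_{k\le n}p_\lambda(k)$. The standard normal density and distribution function are $\phi$ and $\Phi$. For a count $n$, the uniform prior gives the posterior density

$$p_{b+\theta}(n)/P_b(n),\qquad\theta\ge0. \tag{3}$$

Suppose next that event $k$ carries a mark $x_k$, with density $g$ for signal and $h$ for background. The posterior density is then proportional to

$$e^{-\theta}\prod_{k=1}^n\,[\,b\,h(x_k)+\theta\,g(x_k)\,],\qquad\theta\ge0. \tag{4}$$

Both densities are log-concave. In each case $[\ell,u]$ is the set where the density is at least some constant, chosen to make the posterior probability $1-\epsilon$, with $0<\epsilon<1$. These are the unmodified intervals of Ref. [1]. For (3) they had also been used by Kraft, Burrows and Nousek [9].

## V. Frequentist Properties

Consider the Poisson count. It is shown in the Appendix that for all $b$, $\theta$ and $\epsilon$,

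$$C\ge1-\kappa\epsilon,\qquad\kappa=1.6909\ldots. \tag{5}$$

Here $\kappa=2-e^{-w_1}$, where $w_1=1.1741\ldots$ solves $\exp[w/(e^w-1)]+e^{-w}=2$. No smaller constant is possible.

The bound (5) exceeds (1) whenever $\epsilon\le0.18$, in spite of the discreteness. A 90% interval covers with probability at least 0.830, and a 95% interval with probability at least 0.915. The values given by (1) are 0.818 and 0.905.

The constant improves when $\epsilon$ is small or the expected count is large:

$$C\ge1-\left[\kappa_0+\frac{0.21}{\ln(1/\epsilon)}\right]\epsilon, \tag{6}$$

$$C\ge1-\left[\frac32+\sqrt{\frac{\ln(e/\epsilon)}{8(b+\theta)}}\,\right]\epsilon. \tag{7}$$

In (6), $\kappa_0=1+(1-e^{-w_0})^{-1}-1/w_0\approx1.639$, where $w_0\approx1.7508$ is the positive root of $e^w=1+ew$. This constant is best possible as $\epsilon\to0$.

As $b\to\infty$, (7) becomes the lower bound in (2). That bound is false for the Poisson count itself. For $b=0$, $\theta=2.98$ and $\epsilon=0.051$, the interval covers only when $1\le n\le6$. Then $C=0.9167$, whereas $1-3\epsilon/2=0.9235$.

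## VI. Partial Background-Signal Separation

Now consider (4). Let $z=\Phi^{-1}[1/(1+\epsilon)]$, and let $\xi\in(0,1)$ solve $\xi e^{1-\xi}=e^{-z^2/2}$. The Appendix shows that for all $b$, $\theta$, $g$, $h$ and $\epsilon$,

$$C\ge e^{-\xi}-\epsilon. \tag{8}$$

At credible levels of 90%, 95% and 99%, this guarantees coverages of 0.73, 0.85 and 0.965. The mark space and the shapes are arbitrary.

The error allowed by (8) is of order $\epsilon\sqrt{\ln(1/\epsilon)}$, and this order is correct. As $\epsilon\to0$,

$$\sup_{b,\theta,g,h}(1-C)=[\gamma+o(1)]\,\epsilon\sqrt{2\ln(1/\epsilon)}, \tag{9}$$

where

$$\gamma=\sup_{\mu>0,\ v\in\mathbb R}\ \mu\,\Phi(v)\int_0^\infty t\,e^{-(\mu+v)t-t^2/2}\,dt. \tag{10}$$

Numerical maximization gives $\gamma\approx0.175$, near $\mu=1.02$, $v=-0.27$. In particular, neither (1) nor any bound $1-c\epsilon$ with constant $c$ holds for all shapes and levels.

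Two channels suffice to approach the worst case. One has a very large background, and the other has almost none. A single background event in the clean channel raises the likelihood ratio by a large factor. The first channel gives the posterior a thin Gaussian upper tail, so that $\theta=0$ is excluded too easily.

The upper bounds on the error use the proof by Vlassis and Thomas [10] of a conjecture of Gaffke [11]. Gaffke's statistic is compared with likelihood-type products in Refs. [11,12], and is combined with convex geometry in Ref. [13]. Our Lemma 3 draws on both ideas. The results of Section V and the lower bound in (9) do not depend on Ref. [10].

## VII. Concluding Remarks

For a single count, the credible interval of level $1-\epsilon/\kappa$ is a confidence interval of level $1-\epsilon$ for every background. Equation (8) provides a similar calibration for marked events.

The extra factor in (9) grows slowly. It rules out a universal constant, but it does not show severe undercoverage at customary levels. We do not claim that (8) is sharp at a fixed level. Throughout, the background and the shapes are taken to be known.

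## Appendix: Proofs of Coverage and Sharpness Theorems

### A. The Poisson Count

For an integer $n\ge1$ and $0<\lambda<n$, let $\lambda^*>n$ solve $p_{\lambda^*}(n)=p_\lambda(n)$. Define

$$\beta_n(\lambda)=1-P_\lambda(n-1),$$
$$\tau_n(\lambda)=1-P_\lambda(n)+P_{\lambda^*}(n)=\beta_n(\lambda)+P_{\lambda^*}(n-1),$$

and $R_n=\beta_n/\tau_n$. Put $x=\lambda/n$, $y=\lambda^*/n$ and $w=y-x$. Then $w=\ln(y/x)$, so

$$x=\frac{w}{e^w-1},\qquad y=\frac{w}{1-e^{-w}},\qquad xy=\frac{w^2}{4\sinh^2(w/2)}\le1.$$

As $w$ increases, $x$ decreases and $y$ increases. Let

$$\rho(w)=\frac{y-1}{w}=\frac1{1-e^{-w}}-\frac1w.$$

**Lemma 1:** *The ratio $R_n(\lambda)$ decreases in $\lambda$. The function $\tau_n(\lambda)$ increases in $\lambda$ and decreases in $n$. Moreover,*

$$\beta_n(\lambda)\le P_{\lambda^*}(n), \tag{A1}$$
$$\rho(w)\le R_n(\lambda)\le\rho(w)+\frac1{12n(1-x)\rho(w)}, \tag{A2}$$
$$R_n(\lambda)\le\frac12+\sqrt{\frac{\ln[e/\tau_n(\lambda)]}{8n}}. \tag{A3}$$

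**Proof:** We have $\rho'=w^{-2}-[2\sinh(w/2)]^{-2}>0$. The expansion $\rho=\frac12+\sum_{k\ge1}2w/(w^2+4\pi^2k^2)$ gives $\rho\ge1/2$ and $\rho'\le1/12$.

Let $I(w)=x-1-\ln x$, so that $p_\lambda(n)=p_n(n)e^{-nI(w)}$. Since $x'=-x\rho$,

$$I'=(1-x)\rho=w\rho(1-\rho)=\left[\frac1{1-x}+\frac1{y-1}\right]^{-1}.$$

The last form shows that $I$ is convex. The middle form gives $I''\le1/4$, and hence $I'\le\sqrt{I/2}$. Each of the inequalities $\rho\le y'=1-x\rho$ and $2\rho-1\le I'$ is equivalent to $xy\le1$.

The derivatives of $\tau_n$, $\beta_n$ and $P_{\lambda^*}(n)$ with respect to $w$ are $-np_\lambda(n)$ times $1$, $\rho$ and $y'$, respectively. All three functions vanish as $w\to\infty$. Thus $\rho\le y'$ proves (A1).

Since $\tau_n\to1$ as $w\to0$, there is a positive random variable $\omega$ with density $np_n(n)e^{-nI}$, and

$$\tau_n=\mathrm{Prob}(\omega>w),\qquad R_n=E[\rho(\omega)\mid\omega>w].$$

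This gives both monotonicity statements in $\lambda$. If $n$ increases with $\lambda$ fixed, then $w$ increases and $\omega$ decreases stochastically, so $\tau_n$ decreases.

Convexity of $I$ gives $E[\omega-w\mid\omega>w]\le1/[nI'(w)]$, and (A2) follows.

Finally, $nI(\omega)$ has a density of the form $e^{-v}$ times a decreasing function of $v$. Its hazard rate is therefore at least 1. Hence $\tau_n\le e^{-nI(w)}$ and

$$E[nI(\omega)\mid\omega>w]\le nI(w)+1\le\ln(e/\tau_n).$$

Since $\rho\le\frac12+\sqrt{I/8}$, Jensen's inequality gives (A3). $\diamondsuit$

**Theorem 1:** *For the Poisson count, (5), (6) and (7) hold for all $b\ge0$, $\theta\ge0$ and $0<\epsilon<1$, with $b+\theta>0$ in (7). Further,*

$$\sup_{\epsilon,b,\theta}\frac{1-C}{\epsilon}=\kappa,\qquad\limsup_{\epsilon\to0}\ \sup_{b,\theta}\frac{1-C}{\epsilon}=\kappa_0.$$

**Proof:** Let $\lambda=b+\theta$. If $\lambda=0$ then $C=1$, so assume $\lambda>0$.

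Let $m$ be the largest count for which $u<\theta$, and $n$ the smallest for which $\ell>\theta$. Each interval contains the posterior mode, so $m<\lambda<n$. Put $\alpha=P_\lambda(m)$, $\beta=\beta_n(\lambda)$ and $\tau=\tau_n(\lambda)$. Then $1-C\le\alpha+\beta$.

The interval for $m$ lies below $\theta$, and the interval for $n$ lies in $[\theta,\lambda^*-b]$. Integrating (3) gives

$$\alpha\le\epsilon P_b(m),\qquad P_{\lambda^*}(n)\le\epsilon P_b(n),\qquad1-\tau\ge(1-\epsilon)P_b(n). \tag{A4}$$

So $\alpha\le\epsilon$, and $\beta\le\epsilon$ by (A1). If either $m$ or $n$ fails to exist, then $1-C\le\epsilon$ and all three bounds hold. Assume that both exist.

Let $q=1-P_b(m)$. By the monotone likelihood ratio property, $[1-P_t(n)]/[1-P_t(m)]$ increases in $t>0$. Hence

$$1-P_b(n)\le\frac{q\beta}{1-\alpha}\le\frac{q\epsilon}{1-\epsilon},$$

which is also trivially true for $b=0$. Now (A4) gives $\tau\le\epsilon(1+q)$ and $\alpha\le\epsilon(1-q)$. Therefore

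$$e^{-\lambda}\le\alpha\le\epsilon,\qquad\alpha+\tau\le2\epsilon. \tag{A5}$$

Suppose that $c\le1$ and that some $\lambda'\in(0,n)$ satisfies

$$e^{\lambda'}\beta_n(\lambda')\le c,\qquad R_n(\lambda')\le c. \tag{A6}$$

If $\lambda\le\lambda'$, then $e^\lambda\beta=\sum_{k\ge n}\lambda^k/k!\le c$, so $\beta\le c\epsilon$. If $\lambda\ge\lambda'$, then $\beta\le c\tau\le c(2\epsilon-\alpha)$. In either case $\alpha+\beta\le(1+c)\epsilon$.

First take $\lambda'=n/e$, for which $w=w_0$. Stirling's inequality and (A2) give

$$e^{\lambda'}\beta_n(\lambda')\le\frac{(n/e)^n}{n!\,(1-1/e)}\le\frac{0.632}{\sqrt n},\qquad R_n(\lambda')\le\kappa_0-1+\frac{0.21}{n}. \tag{A7}$$

Thus (A6) holds with $c=\kappa_0-1+0.21/n$. Since $n>\lambda\ge\ln(1/\epsilon)$, this proves (6). It also proves (5) when $n\ge5$.

For $n=2,3,4$, the following values verify (A6) with $c=0.69<\kappa-1$. All entries are evaluated at $\lambda'$.

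| $n$ | $\lambda'$ | $e^{\lambda'}\beta_n\le$ | $\beta_n\le$ | $\lambda^*\le$ | $P_{\lambda^*}(n-1)\ge$ | $R_n\le$ |
|---|---|---|---|---|---|---|
| 2 | 0.9 | 0.560 | 0.228 | 3.8 | 0.107 | 0.681 |
| 3 | 1.4 | 0.676 | 0.167 | 5.6 | 0.082 | 0.671 |
| 4 | 1.8 | 0.658 | 0.109 | 7.6 | 0.055 | 0.665 |

For $n=1$, take $\lambda'=x(w_1)=\ln\kappa$. Then $e^{\lambda'}\tau_1=e^{\lambda'}-1+e^{-w_1}=1$, so both quantities in (A6) equal $\kappa-1$. This completes (5).

For (7), let $c=\frac12+\sqrt{\ln(e/\epsilon)/(8\lambda)}$. By (5) we may assume $c\le1$. The function $t\sqrt{\ln(e/t)}$ increases on $(0,1]$, so (A3) and (A5) give

$$\beta\le c\max(\tau,\epsilon)\le c(2\epsilon-\alpha).$$

Again $\alpha+\beta\le(1+c)\epsilon$.

For sharpness take $b=0$. For each $n\ge1$, let $\lambda_n\in(0,n)$ be the unique root of $e^\lambda\tau_n(\lambda)=1$. Take $\theta=\lambda_n$ and $\epsilon>e^{-\lambda_n}$. The count 0 has $u=\ln(1/\epsilon)<\theta$. Every count $k\ge n$ has $\tau_k(\theta)<\epsilon$, and hence $\ell>\theta$. Therefore

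$$1-C\ge[1+R_n(\lambda_n)]\,e^{-\lambda_n}.$$

Let $\epsilon$ decrease to $e^{-\lambda_n}$. For $n=1$ the bracket is $\kappa$, which proves the first equality.

For $n\ge2$, (A7) and $\tau_n\le2\beta_n$ give $\lambda_n>n/e$. For fixed $x\in(1/e,1)$, we have $e^{nx}\tau_n(nx)\ge(nx)^n/n!\to\infty$. So $\lambda_n/n\to1/e$, and (A2) gives $R_n(\lambda_n)\to\kappa_0-1$. With (6), this proves the second equality. $\diamondsuit$

### B. Marked Events: A Bound at Every Level

For upper bounds on the error we may assume $\theta>0$. Indeed, the law of the data is continuous in total variation, so $\mathrm{Prob}_0(\ell>0)=\lim_{\theta\downarrow0}\mathrm{Prob}_\theta(\ell>\theta)$.

Put $s_k=g(x_k)/[bh(x_k)+\theta g(x_k)]$ and discard zero values. The $s_k$ form a Poisson process on $(0,\infty)$ with a finite intensity measure $\nu$, and $a=\int s\,d\nu=1$. It is convenient to allow any $0<a<\infty$. The likelihood ratio of $\theta+t$ to $\theta$ is

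$$\Lambda(t)=e^{-\psi(t)}=e^{-at}\prod_k(1+ts_k).$$

Let $\mathbb P_t$ be the Poisson law with intensity $(1+ts)\nu(ds)$. Then $\mathbb P_0$ is the true law, and $d\mathbb P_t/d\mathbb P_0=\Lambda(t)$. Note that $\psi''(t)=\sum_k s_k^2/(1+ts_k)^2$ is non-increasing.

Let $\hat t$ maximize $\Lambda$ on $[0,\infty)$, and set

$$H=\ln\Lambda(\hat t),\qquad\hat\sigma^2=\psi''(\hat t),\qquad Z=\int_0^\infty\Lambda(t)\,dt.$$

When $\hat t>0$, let $t^*>\hat t$ solve $\Lambda(t^*)=1$. If $\ell>\theta$, then $[\ell,u]\subset[\theta,\theta+t^*]$, and so the event

$$B=\left\{\hat t>0,\ \int_{t^*}^\infty\Lambda(t)\,dt\le\epsilon Z\right\}$$

occurs. This event is unchanged when $a$ and all the $s_k$ are multiplied by one constant.

Let $E_0,E_1,\ldots$ be independent unit exponential variables, independent of the data. Write $\mathrm P'$ and $\mathrm E'$ for probability and expectation over these variables alone. We use the following result.

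**Theorem (Vlassis and Thomas [10]):** *Let $Y_1,\ldots,Y_N$ be independent and non-negative, with means at most 1. Put $K_N=\mathrm P'\big[\sum_{i=1}^NY_iE_i\le\sum_{i=0}^NE_i\big]$. Then $\mathrm{Prob}(K_N\le y)\le y$ for $0\le y\le1$.*

Define

$$W=a-\sum_ks_kE_k,\qquad K=\mathrm P'(W\ge0).$$

Then $\mathrm E'e^{tW}=1/\Lambda(t)$, and Markov's inequality gives $K\le e^{-H}$.

**Lemma 2:** *For every $y\ge0$, $\mathbb P_0(K\le y)\le y$.*

**Proof:** For large $N$, take $N$ independent variables with law $\nu/N$ on $(0,\infty)$ and the remaining mass at 0. Multiply them by $N/a$ to obtain $Y_i$ of mean 1. The configuration of the nonzero original values converges in total variation to $\mathbb P_0$. For a fixed configuration,

$$K_N=\mathrm P'\Big[\sum_ks_kE_k\le\frac aN\sum_{i=0}^NE_i\Big]\to K.$$

Fatou's lemma gives $\mathbb P_0(K<y')\le y'$. Let $y'$ decrease to $y$. $\diamondsuit$

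**Lemma 3:** *On $B$,*

$$H\ge z^2/2,\qquad K\le1-e^{-\xi},\qquad K\le\frac{e^{-z^2/2}}{\hat t\hat\sigma}.$$

**Proof:** Put $\zeta(t)=\mathrm{sign}(t-\hat t)\sqrt{2[\psi(t)+H]}$ and $r=\sqrt{2H}$. Then $\zeta(0)=-r$, $\zeta(t^*)=r$, and

$$\zeta\zeta''=\psi''-\zeta'^2,\qquad\zeta'(t)^2=\frac{\int_{\hat t}^t\psi''\psi'}{\int_{\hat t}^t\psi'}.$$

The last ratio is an average of $\psi''$ between $\hat t$ and $t$. Since $\psi''$ decreases, $\zeta$ is concave.

In the variable $\zeta$, the measure $\Lambda\,dt$ thus has a density on $[-r,\infty)$ equal to $\phi(\zeta)$ times a non-decreasing function. Hence

$$\epsilon\ge\frac1Z\int_{t^*}^\infty\Lambda\,dt\ge\frac{1-\Phi(r)}{\Phi(r)},$$

which says that $r\ge z$.

Next, $W$ has a log-concave density $f$, so its distribution function is log-concave. Write $1-K=e^{-x}$. The tangent at 0 gives $\mathrm P'(W\le w)\le e^{-x+w/c}$ for some $c>0$. So $W$ is stochastically at least $c(x-E_0)$, and

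$$e^{-z^2/2}\ge\mathrm E'e^{\hat tW}\ge\inf_{v\ge0}\frac{e^{vx}}{1+v}.$$

The infimum is 1 if $x\ge1$, and $xe^{1-x}$ otherwise. Hence $x\le\xi$.

Finally, $\hat f(w)=e^{H+\hat tw}f(w)$ is a log-concave density with variance $\hat\sigma^2$. A log-concave density is bounded by the reciprocal of its standard deviation [14, Lemma 5.5]. Therefore

$$K=e^{-H}\int_0^\infty e^{-\hat tw}\hat f(w)\,dw\le\frac{e^{-H}}{\hat t\hat\sigma}.\qquad\diamondsuit$$

**Theorem 2:** *For all $b,\theta,g,h$ and $\epsilon$,*

$$\mathrm{Prob}_\theta(\ell>\theta)\le1-e^{-\xi},\qquad\mathrm{Prob}_\theta(u<\theta)\le\epsilon.$$

*In particular, (8) holds.*

**Proof:** The first inequality follows from Lemmas 2 and 3.

The second is the conservativeness of a uniform-prior upper limit, and we include a proof for completeness. Let $A$ be the set of data for which $[\theta,\infty)$ has posterior probability at most $\epsilon$. It contains $\{u<\theta\}$. Start with the background events and add signal events at unit rate. At time $t$ the data $X$ have the density $f_t(X)$ belonging to signal mean $t$.

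Each added event multiplies (4) by a non-decreasing function. So the process cannot enter $A$ from outside. It also leaves $A$ eventually. To see this, choose $c$ so that infinitely many signal events have $bh\le cg$. After $k$ of them, the posterior is stochastically at least the law with density proportional to $e^{-t}(c+t)^k$, and this law escapes to infinity.

For $X\in A$, let $\chi(X)$ be the probability that one more signal event takes $X$ out of $A$. On $(0,\infty)$, the exit time has density $\int_A\chi(X)f_t(X)\,dX$. Hence

$$\mathrm{Prob}_\theta(A)=\int_A\chi\int_\theta^\infty f_t\,dt\,dX\le\epsilon\int_A\chi\int_0^\infty f_t\,dt\,dX\le\epsilon.\qquad\diamondsuit$$

### C. Marked Events: The Worst Case

Define

$$J_n(\mu,v)=\Phi(v)\int_0^\infty p_{\mu t}(n)\,e^{-vt-t^2/2}\,dt.$$

Then $\gamma=\sup J_1$. It is finite because $J_1\le\Phi(v)\Phi(-v)/\phi(v)$, which is bounded.

**Lemma 4:** *For all $n\ge1$, $\mu>0$ and $v$, $J_n(\mu,v)\le\gamma$.*

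**Proof:** Fix $v$ and $n\ge2$. Since $J_n\to0$ as $\mu\to0$ or $\mu\to\infty$, it has a maximum in $\mu$. At the maximum,

$$0=\mu\,\partial_\mu J_n=nJ_n-(n+1)J_{n+1}.$$

The Cauchy–Schwarz inequality gives $nJ_n^2\le(n+1)J_{n-1}J_{n+1}$. So $J_n\le J_{n-1}$ there, and the lemma follows by induction. $\diamondsuit$

**Theorem 3:** *Equation (9) holds. It remains true if the supremum is restricted to $\theta=0$ and marks with two values.*

**Proof:** Put $\eta=z\epsilon$. As $\epsilon\to0$,

$$z\sim\sqrt{2\ln(1/\epsilon)},\qquad e^{-z^2/2}\sim\sqrt{2\pi}\,\eta.$$

We must show that the supremum is $[\gamma+o(1)]\eta$. Step 1 gives the lower bound, and Steps 2–6 give the upper bound.

*Step 1. Two channels.* Fix $\mu>0$, $v$, $c>1$ and $L>-v$. Let $Z_1$ be the integral in (10), and set $\delta=z^{-4}$ and $S=c/(Z_1\eta)$. Let $\nu$ put mass $\delta^{-2}$ at $\delta$ and mass $\mu/S$ at $S$. Up to scale, this is the model with $\theta=0$, $b=\nu(0,\infty)$, $h=\nu/b$ and $g=s\nu/a$. In this model $\ell>0$ whenever $B$ holds with strict inequality.

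Let $N$ be the number of points at $\delta$. Then $X=\delta N-1/\delta$ is asymptotically standard normal. Consider the event that $-v\le X\le L$ and there is exactly one point at $S$. Its probability is asymptotic to $(\mu/S)[\Phi(L)-\Phi(-v)]$. On this event,

$$\psi'(t)=\frac{t-X}{1+\delta t}+\mu-\frac S{1+St}.$$

Hence, uniformly for $0\le t\le2z$,

$$\Lambda(t)=(1+St)\exp[(X-\mu)t-t^2/2+o(1)].$$

It follows that $Z\ge[1-o(1)]SZ_1$. Since $\ln S=z^2/2+O(1)$, we also have $t^*\sim z$ and $\psi'(t^*)\sim z$. By convexity of $\psi$,

$$\frac1Z\int_{t^*}^\infty\Lambda\,dt\le\frac1{Z\psi'(t^*)}\le[1+o(1)]\frac\epsilon c<\epsilon$$

for small $\epsilon$. So

$$\liminf\frac{1-C}{\eta}\ge\frac{\mu Z_1}{c}[\Phi(L)-\Phi(-v)].$$

Let $L\to\infty$ and $c\to1$, and take the supremum over $\mu$ and $v$.

*Step 2. Negligible events.* By Theorem 2, the event $u<\theta$ contributes $o(\eta)$. Take any sequence of pairs $(\epsilon,\nu)$ with $\epsilon\to0$. It suffices to find a subsequence along which $\mathbb P_0(B)\le[\gamma+o(1)]\eta$. All limits below are along the sequence, whose index is suppressed.

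Rescale the points so that

$$m(ds)=\frac{s^2}{1+s}\,\nu(ds)$$

is a probability measure. This is possible because $\int c^2s^2(1+cs)^{-1}d\nu$ increases continuously from 0 to $\infty$ with $c$.

Call a sequence of events $D$ *negligible* if $\mathbb P_0(B\cap D)=o(\eta)$. We claim that the following are negligible:

1. any $D$ with $\mathbb P_T(D)\to0$ for every fixed $T>0$;
2. $\{\hat t\notin[1/M,M]\}$, for any sequence $M\to\infty$;
3. $\{H>z^2/2+M\}$, for any sequence $M\to\infty$.

The third claim follows from $K\le e^{-H}$ and Lemma 2.

For the others, fix $L\ge1$. Lemmas 2 and 3 give

$$\mathbb P_0(B,\ \hat t\hat\sigma>L)\le e^{-z^2/2}/L.$$

For $T=2^i$, $i\in\mathbb Z$, let $B_T$ be the part of $B$ where $\hat t\hat\sigma\le L$ and $T/2<\hat t\le T$. There $\psi(T)-\psi(\hat t)\le L^2/2$, so $\Lambda(T)\ge e^{(z^2-L^2)/2}$. Therefore

$$e^{z^2/2}\,\mathbb P_0(B\cap D)\le\frac1L+e^{L^2/2}\sum_T\mathbb P_T(B_T\cap D). \tag{A8}$$

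We bound the terms for large and small $T$. On $B_T$ we have $T^2\psi''(T)\le4L^2$. Under $\mathbb P_T$, the variable $T^2\psi''(T)$ is a Poisson sum of terms in $[0,1]$, so its variance is at most its mean. The mean is

$$\int\frac{T^2s^2}{1+Ts}\,d\nu,$$

which is at least $T$ for $T\ge1$ and at most $T$ for $T\le1$. For $T\ge8L^2$, Chebyshev's inequality gives $\mathbb P_T(B_T)\le4/T$.

Far enough along the sequence, $\Lambda(T)\ge4$ on every $B_T$. For $T\le1$ we then have

$$\mathbb P_T(B_T)\le4\,\mathbb E_0\big(\sqrt{\Lambda(T)}-1\big)^2\le4\int\big(\sqrt{1+Ts}-1\big)^2d\nu\le4T.$$

Here we used $\mathbb E_0\sqrt{\Lambda(T)}=\exp[-\frac12\int(\sqrt{1+Ts}-1)^2d\nu]$.

So dominated convergence applies to the sum in (A8). In cases 1 and 2, every term tends to zero. Letting $L\to\infty$ proves the claims.

*Step 3. Separation of scales.* Pass to a subsequence along which $m$ converges weakly on $[0,\infty]$. Let $\sigma^2$ and $\mu_\infty$ be the limiting masses at $0$ and $\infty$. Choose $\delta\to0$ and $S\to\infty$ so slowly that

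$$m(0,\delta]\to\sigma^2,\qquad m(S,\infty)\to\mu_\infty,\qquad\delta^2z\to\infty,\qquad S\le z.$$

Call a point *small* if $s\le\delta$ and *large* if $s>S$. Let $n$ be the number of large points and $\Pi$ their product. Let $\mu=\int_{s>S}s\,d\nu$, so that $\mu\to\mu_\infty$.

Define $\Lambda^\circ$, $W^\circ$ and $K^\circ$ from the points that are not large, with $a-\mu$ in place of $a$. Summing over the same points, put $U=\sum s_k-(a-\mu)$ and $Q=\sum s_k^2$. Then

$$\Lambda(t)=\Pi\,e^{-\mu t}\Lambda^\circ(t)\prod_{\text{large}}\Big(t+\frac1{s_k}\Big),\qquad|\ln\Lambda^\circ(t)|\le t|U|+\frac{t^2Q}2. \tag{A9}$$

Under each fixed $\mathbb P_T$ the following hold.

- The mean of $n$ is at most $(T+1)\mu$.
- The number of points that are not small has mean $O(\delta^{-2})$.
- The sum $\sum_{\text{small}}s_k^2$ has mean $m(0,\delta]+O(\delta)$ and variance $O(\delta^2)$.
- The variables $U$ and $Q$ are bounded in probability.

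For the last statement, fix $S_0\ge1$. The range $(0,S_0]$ contributes terms of bounded mean and variance to $U$ and $Q$. The range $(S_0,S]$ contributes at most 2 to $a-\mu$. It contains a point with probability at most $2(T+1)\,m(S_0,S]$, and the upper limit of this quantity tends to zero as $S_0\to\infty$.

Now let $M\to\infty$ so slowly that

$$M^3=o(\ln S),\qquad M=o(\delta^2z),\qquad M\big(\delta+|m(0,\delta]-\sigma^2|\big)\to0.$$

By Step 2, at a cost of $o(\eta)$ we may replace $B$ by its subset $B'$ on which

$$n,\ |U|,\ Q\le M,\qquad\frac1M\le\hat t\le M,\qquad0\le H-\frac{z^2}2\le M,$$
$$\Big|\sum_{\text{small}}s_k^2-\sigma^2\Big|\le\frac1M,\qquad\#\{k:s_k>\delta\}\le\frac zM.$$

All error terms below are uniform on $B'$. Taking $t=\hat t$ in (A9) gives $\ln\Pi=z^2/2+O(M^3)$. So eventually

$$|\ln\Pi-z^2/2|<\tfrac12\ln S\quad\text{on }B'. \tag{A10}$$

In particular $n\ge1$ on $B'$. If $\mu_\infty=0$, then $\{n\ge1\}$ is negligible and we are done. Assume from now on that $\mu_\infty>0$.

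*Step 4. The posterior tail.* On $B'$ we have $\psi''(t)\le\sigma^2+2/M$ for $t\ge\sqrt z$. Also

$$0\le\psi'(\sqrt z)\le\mu-U+Q\sqrt z=o(z).$$

Integrating $(\psi'^2)'=2\psi''\psi'$ gives, for all $t\ge\hat t$,

$$\psi'(t)^2\le o(z^2)+2(\sigma^2+2/M)[\psi(t)+H].$$

Substitute $y=\psi(t)$ and apply Jensen's inequality:

$$\epsilon Z\ge\int_{t^*}^\infty\Lambda\,dt=\int_0^\infty\frac{e^{-y}}{\psi'}\,dy\ge\frac1{[\sigma+o(1)]z}.$$

Since $\Lambda$ increases on $[0,1/M]$, the range $t\le M^{-2}$ contributes at most $Z/M$ to $Z$. For $t\ge M^{-2}$, the product over large points in (A9) is at most $t^ne^{M^3/S}$. Hence

$$\frac{n!\,\Pi}{\mu^n}\int_0^\infty p_{\mu t}(n)\Lambda^\circ(t)\,dt\ge\frac1{[\sigma+o(1)]\eta}. \tag{A11}$$

*Step 5. Removal of the intermediate points.* Fix the data. Write $W^\circ=G+V$, where $G=\sum_{\text{small}}s_k(1-E_k)$. Then $G$ and $V$ are independent under $\mathrm P'$. Put

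$$F(v)=\mathrm P'(G+v\ge0),\qquad q_v(t)=\frac{F(v)e^{-tv}}{\mathrm E'e^{tG}}\le1.$$

We have $K^\circ=\mathrm E'F(V)$ and $1/\Lambda^\circ(t)=\mathrm E'e^{tV}\,\mathrm E'e^{tG}$. The Cauchy–Schwarz inequality gives $[\mathrm E'F(V)]^2\le\mathrm E'[F(V)^2e^{-tV}]\,\mathrm E'e^{tV}$, so

$$K^\circ\Lambda^\circ(t)\le\frac{\mathrm E'[F(V)q_V(t)]}{\mathrm E'F(V)}.$$

The right side is an average of the $q_v(t)$, with weights that do not depend on $t$. Therefore

$$K^\circ\int_0^\infty p_{\mu t}(n)\Lambda^\circ(t)\,dt\le\sup_v\int_0^\infty p_{\mu t}(n)\,q_v(t)\,dt. \tag{A12}$$

If $\sigma=0$, we bound the right side by $1/\mu$.

If $\sigma>0$, then $\mathrm E'e^{tG}\to e^{\sigma^2t^2/2}$ for every real $t$. So $F(v)\to\Phi(v/\sigma)$ uniformly in $v$. For very negative $v$ we also have the Markov bound $q_v(t)\le e^{tv}\,\mathrm E'e^{2tG}$. It follows that for each $t>0$,

$$q_v(t)\to\Phi(v/\sigma)\,e^{-vt-\sigma^2t^2/2}$$

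uniformly in $v$. By dominated convergence and Lemma 4, the right side of (A12) is at most $\gamma/\sigma+o(1)$ for each fixed $n\ge1$. This also holds uniformly for $1\le n\le M'$ if $M'\to\infty$ slowly enough. The event $\{n>M'\}$ is negligible, and we remove it from $B'$.

In both cases, (A11) and (A12) give

$$K^\circ\le[\gamma+o(1)]\,\eta\,\frac{n!\,\Pi}{\mu^n}\quad\text{on }B'. \tag{A13}$$

*Step 6. Summation.* Under $\mathbb P_0$ the large points are independent of the others. Condition on the large points and apply Lemma 2 to $K^\circ$. (If $a=\mu$, then $K^\circ=1$ and the lemma is trivial.) By (A10) and (A13),

$$\mathbb P_0(B')\le[\gamma+o(1)]\,\eta\sum_{n\ge1}\int_{(S,\infty)^n}\mathbf 1\Big\{\Big|\sum_{k=1}^n\ln s_k-\frac{z^2}2\Big|<\frac12\ln S\Big\}\prod_{k=1}^n\frac{s_k\,\nu(ds_k)}\mu.$$

The measure $s\,\nu(ds)/\mu$ is a probability measure on $(S,\infty)$. So the sum is the expected number of visits of a random walk to an interval of length $\ln S$. Every step of the walk exceeds $\ln S$, and there can be at most one visit. Hence $\mathbb P_0(B)\le[\gamma+o(1)]\eta$. $\diamondsuit$
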